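# Exact remainders and machine limits for distributed debiased convoluted rank regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Guo and Yang proposed an averaging and a one-step debiased estimator for distributed convoluted rank regression and proved the same remainder bound for both. We determine the worst-case orders of the two remainders and find that they differ. We work with lasso initial estimators, $M$ machines of $n$ observations, $s\le n^{1/3-\varepsilon}$ nonzero coefficients, an $\ell_q$-sparse precision matrix, $p\ge\max(n,M)$ and $\log p=n^{o(1)}$. Under the best tuning in our range, and up to logarithms, the one-step estimator tolerates $\max\{n^{1-q},n/s^2\}$ machines. If the errors satisfy an explicit asymmetry condition, the averaging estimator tolerates only $\min\{n^{1-q},n/s^2\}$. Cross-fitting removes this gap. Finally, for normal errors, $s\ge2$ and $p\ge(Ms)^3$, no estimator that adds up a common local statistic improves on the larger limit.

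**Keywords:** Bahadur remainder, convoluted rank regression, debiased estimator, distributed data, lower bound

**Mathematics Subject Classification (2020):** 62J05, 62J07

## 1 Introduction

When a large dataset is stored on many machines, a basic question is how finely it can be divided before inference breaks down. Most available answers are sufficient conditions. They do not tell whether a restriction comes from the method or from its proof, so they cannot be used to rank competing methods.

Convoluted rank regression (CRR), due to Zhou et al. (2024), is a smooth version of rank regression that needs no moments of the error. Cai et al. (2025) debiased it, following Zhang and Zhang (2014) and van de Geer et al. (2014), and inverted the Hessian with the linear program of Cai et al. (2011). Zhang, Guo and Yang (hereafter ZGY) built two distributed versions, the averaging debiased estimator (ADE) and the one-step debiased estimator (ODE). With tolerance $\gamma\asymp s\log^2(p)/\sqrt n$ in the linear program, their bound for either remainder is
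$$
O_p\big\{\sqrt{M\log p}\,(\gamma^{1-q}+s\gamma)\big\}.\tag{1.1}
$$

For least squares, Lee et al. (2017) showed that averaging debiased estimators attains the centralized rate when $M\lesssim n/(s^2\log p)$; see also Battey et al. (2018). Further rounds of communication relax such conditions (Jordan et al., 2019), and Zhang, Zhu and Yang (2026) established this for CRR. On one machine with Gaussian design, Javanmard and Montanari (2018) bounded the bias of the debiased lasso through the smaller of the coefficient and precision sparsities. Without sparsity, Rosenblatt and Nadler (2016) studied the bias of averaging, Huang and Huo (2019) studied its one-step correction, and Volgushev et al. (2019) obtained necessary conditions on $M$ for quantile regression. Bias from the correlation between an estimated Jacobian and a score is classical (Newey and Smith, 2004). We know of no matching upper and lower bounds for such a bias under regularized inversion of a high-dimensional Hessian.

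Under Assumptions (A1)–(A5) below, our contributions are as follows.

- Firstly, we find the order of the ADE remainder up to constants, for every error law with a nonzero asymmetry coefficient $\nu$. It contains a term $\sqrt M\gamma^{1-q}$ that occurs even when $\beta^*=0$.
- Secondly, for the ODE the sum in (1.1) can be replaced by the minimum of its two terms, apart from a vanishing term free of $M$. This order is attained for every admissible error law.
- Thirdly, a cross-fitted average attains the order of the ODE with one-shot communication.
- Lastly, for normal errors, $s\ge2$ and $p\ge(Ms)^3$, the retuned ODE is rate optimal among additive estimators, whatever their loss, penalty or tuning.

The table gives the resulting limits on $M$ without logarithms. The ADE row assumes $\nu\ne0$.

| | $\gamma\asymp s\log^2(p)/\sqrt n$ | $\gamma\asymp\sqrt{\log p/n}$ |
|---|---|---|
| Sufficient by (1.1) | $\min\{(n/s^2)^{1-q},n/s^4\}$ | not covered |
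| Exact, ADE | $(n/s^2)^{1-q}$ | $\min\{n^{1-q},n/s^2\}$ |
| Exact, ODE | $\max\{(n/s^2)^{1-q},n/s^4\}$ | $\max\{n^{1-q},n/s^2\}$ |

Section 2 treats the ADE, Section 3 the ODE and cross-fitting, and Section 4 general additive estimators. Section 5 concludes. The proofs are collected in the Supplementary Material.

**Notations:** For a matrix, $\|\cdot\|_{\max}$, $\|\cdot\|_\infty$ and $\|\cdot\|_2$ are the largest absolute entry, the largest row $\ell_1$ norm and the spectral norm. The coordinate vectors are $e_j$, and $v_G$ is the restriction of $v$ to an index set $G$. We put $N=Mn$, $r=\sqrt{\log p/n}$ and $d=\gamma^{-q}$. Limits are taken as $n\to\infty$.

## 2 Limits of the averaging debiased estimator

Machine $k$ holds a sample $D_k$ of size $n$ from
$$Y=X^\top\beta^*+\epsilon ,$$
where $\epsilon$ is independent of $X\in\mathbb R^p$ and all $N$ observations are i.i.d. Let $K_h=h^{-1}K(\cdot/h)$, $L_h=|\cdot|*K_h$ and $H=L_h'$, so that $|H|\le1$ and $H'=2K_h$. The local loss is
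$$\mathcal L_k(\beta)=\frac1{n(n-1)}\sum_{i\ne j}L_h\{Y_i-Y_j-(X_i-X_j)^\top\beta\},$$
with the sum over pairs in $D_k$. Its expected Hessian at $\beta^*$ is $J=c_h\Sigma$, where $\Sigma=\operatorname{Var}(X)$ and $c_h=2\mathbb EH'(\epsilon_1-\epsilon_2)$.

Let $\widehat\beta_k$ minimize $\mathcal L_k(\beta)+\lambda\|\beta\|_1$ and put $\widehat J_k=\nabla^2\mathcal L_k(\widehat\beta_k)$. Row $j$ of $\widehat W_k$ is any measurably chosen solution of
$$
\min_w\|w\|_1\quad\text{subject to}\quad\|\widehat J_kw-e_j\|_\infty\le\gamma.\tag{2.1}
$$
This is the matrix of Cai et al. (2025), and it solves program (2.2) of ZGY. The ADE is
$$\widetilde\beta_{\rm ade}=\frac1M\sum_{k=1}^M\{\widehat\beta_k-\widehat W_k\nabla\mathcal L_k(\widehat\beta_k)\},$$
and the remainder in its asymptotic representation is
$$
R_{\rm ade}=\sqrt N\Big\{\widetilde\beta_{\rm ade}-\beta^*+J^{-1}\frac1M\sum_{k=1}^M\nabla\mathcal L_k(\beta^*)\Big\}.\tag{2.2}
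$$

Fix $q\in(0,1)$, $\varepsilon\in(0,1/3)$ and $C_0\ge100$. We impose the following conditions.

- (A1) The bandwidth $h$ is fixed. The kernel $K$ is a symmetric Lipschitz probability density with $\int|t|K(t)\,dt<\infty$ and $\int|K'|<\infty$.
- (A2) $\mathbb EX=0$, $\|X\|_{\psi_2}\le C_0$, the eigenvalues of $\Sigma$ lie in $[1/C_0,C_0]$, and $\|\beta^*\|_0\le s$.
- (A3) $\max_i\sum_j|(\Sigma^{-1})_{ij}|^q\le C_0$.
- (A4) The error has a fixed density, the density $g$ of $\epsilon_1-\epsilon_2$ is Lipschitz, and $c_h>0$.
- (A5) $p\ge\max(n,M)$, $\log p=n^{o(1)}$ and $1\le s\le n^{1/3-\varepsilon}$. Moreover $\lambda=A_0r$ and $A_1r\le\gamma\le n^{-\varepsilon}$, for sufficiently large constants $A_0,A_1$.

Assumption (A1) covers the Gaussian and Epanechnikov kernels, and (A5) includes the tolerance used by ZGY. Let $\mathcal P$ be the class of designs and coefficients satisfying (A2)–(A3). Constants in the theorems depend only on $K,h,q,\varepsilon,C_0,A_0,A_1$ and the error law. Define
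$$
\delta_O=\sqrt{\log p}\,\min\{s\gamma,\gamma^{1-q}\},\qquad
\delta_A=\delta_O+\gamma^{1-q}+\frac s{\sqrt n}.
$$

**Theorem 2.1.** *Under (A1)–(A5), uniformly over $\mathcal P$, with probability $1-O(p^{-1})$,*
$$\|R_{\rm ade}\|_\infty\le C\sqrt M\,\delta_A .$$

For the converse, put
$$\psi(x)=\mathbb EH(x-\epsilon),\qquad \nu=\mathbb E\{\psi(\epsilon)\psi'(\epsilon)\}.$$
Symmetric errors have $\nu=0$, whereas distant one-sided outliers give $\nu\ne0$ for every kernel. Indeed, take the law $aN(0,1)+(1-a)N(\mu,1)$ with $1/2<a<1$. As $\mu\to\infty$, dominated convergence gives
$$\nu\to-a(1-a)(2a-1)\,\mathbb EH'(\sqrt2\,\xi)<0,\qquad \xi\sim N(0,1).$$

Each term of $\delta_A$ has its own example. Below, the $\xi$'s are independent standard normal variables and $\sigma(z)=\{1+\operatorname{sign}(z)/2\}^{1/2}$. Unspecified covariates are independent standard normal, and unspecified coefficients are zero.

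**Example 1.** Let $t=\min(s,\lfloor d\rfloor)$. The design is Gaussian with unit variances, and its only correlations are $\operatorname{Cov}(X_1,X_l)=\gamma/2$ for $2\le l\le t+1$. For these $l$, set $\beta_l^*=\lambda/(2c_h)$.

**Example 2.** Let $\beta^*=0$, $t=\lfloor d\rfloor$ and $\rho=6\gamma/5$. Label $3t$ covariates other than $X_1$ by $l0,l+,l-$, for $1\le l\le t$. With $Z=t^{-1/2}\sum_l\xi_{l0}$, set
$$X_{l0}=\xi_{l0},\qquad X_{l\pm}=2\xi_{l0}+\sigma(Z)\xi_{l\pm},$$
$$X_1=(1-9t\rho^2)^{1/2}\xi_1-\rho\sum_{l=1}^t(9X_{l0}-2X_{l+}-2X_{l-}).$$

**Example 3.** Set $X_1=Z=\xi_1$. For $2\le l\le s+1$, set $X_l=\sigma(Z)\xi_l$ and $\beta_l^*=1$.

**Theorem 2.2.** *Under (A1)–(A5), the three examples belong to $\mathcal P$ for large $n$. There is $c>0$ such that each statement below holds with probability $1-O(p^{-1})$.*

1. *In Example 1, $|R_{{\rm ade},1}|\ge c\sqrt M\delta_O$.*
2. *In Example 2, if $\nu\ne0$, then $|R_{{\rm ade},1}|\ge c\sqrt M\gamma^{1-q}$.*
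3. *In Example 3, if $\nu\ne0$ and $s/\sqrt n\ge\gamma^{1-q}$, then $|R_{{\rm ade},1}|\ge c\sqrt M\,s/\sqrt n$.*

*Hence the bound of Theorem 2.1 is attained up to a constant whenever $\nu\ne0$.*

Example 2 is the main construction. The population version of (2.1) is indifferent between coordinates $l+$ and $l-$, so noise in the Hessian breaks each of the $t$ ties. Each choice moves $\widehat W_k$ by order $\gamma$. The CRR Hessian, unlike that of least squares, depends on the errors, and the choice is therefore correlated with a score coordinate of size $n^{-1/2}$. The total effect has order $t\gamma/\sqrt n$ and the same sign on every machine.

**Remark 1.** For $M=1$ and $\nu\neq0$, these theorems give the exact order, under our assumptions, of the remainder in Theorem 2.2 of Cai et al. (2025).

## 3 Limits of the one-step debiased estimator

The ODE uses the initial estimator and matrix of machine 1 only:
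$$\widetilde\beta_{\rm ode}=\widehat\beta_1-\widehat W_1\frac1M\sum_{k=1}^M\nabla\mathcal L_k(\widehat\beta_1).$$
All but one of its gradients come from data independent of $(\widehat\beta_1,\widehat W_1)$. Cross-fitting (see Chernozhukov et al., 2018) gives a one-shot method the same independence.

**Algorithm 1** Cross-fitted estimator (CFE), for even $n$

1. Each machine divides its sample into two halves.
2. On each half $B$, it computes the lasso $\widehat\beta_B$ and the matrix $\widehat W_B$ as in Section 2.
3. With $B'$ the other half, it forms $\widehat\beta_B-\widehat W_B\nabla\mathcal L_{B'}(\widehat\beta_B)$.
4. The center outputs the average $\widetilde\beta_{\rm cfe}$ of these $2M$ vectors.

Define $R_{\rm ode}$ as in (2.2), and $R_{\rm cfe}$ likewise with the gradients averaged over the $2M$ halves.

**Theorem 3.1.** *Assume (A1)–(A5), and let $R$ be $R_{\rm ode}$ or $R_{\rm cfe}$. Uniformly over $\mathcal P$, with probability $1-O(p^{-1})$,*
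$$\|R\|_\infty\le C\sqrt M\,\delta_O+C(\gamma^{1-q}+sr)\sqrt{\log p}.$$
*The last term tends to zero and does not involve $M$. In Example 1, $|R_1|\ge c\sqrt M\delta_O$ with probability $1-O(p^{-1})$.*

The confidence intervals of ZGY are $\widetilde\beta_j\pm z_{1-\alpha/2}(\widehat\sigma_{jj}/N)^{1/2}$. Here $\widehat\sigma_{jj}$ averages $2\widehat a\,\widehat W_{jj}/\widehat b$ over the samples on which a matrix $\widehat W$ was computed. For a sample of size $m$ with residuals $\widehat\epsilon_i$,
$$\widehat a=\frac1m\sum_i\Big\{\frac1m\sum_{i'}H(\widehat\epsilon_i-\widehat\epsilon_{i'})\Big\}^2,\qquad \widehat b=\frac1{m(m-1)}\sum_{i\ne i'}H'(\widehat\epsilon_i-\widehat\epsilon_{i'}).$$

**Corollary 3.1.** *Assume (A1)–(A5). For the ODE and CFE put $\delta=\delta_O$. For the ADE put $\delta=\delta_A$ and suppose $\nu\ne0$.*

1. *If $M\delta^2\to0$, the coverage tends to $1-\alpha$, uniformly over $j$ and $\mathcal P$.*
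2. *If $M\delta^2\to\infty$, the coverage for $\beta_1^*$ tends to zero along a sequence in $\mathcal P$.*
3. *The rate $\|\widetilde\beta-\beta^*\|_\infty=O_p(\sqrt{\log p/N})$ holds uniformly over $\mathcal P$ if and only if $M\delta^2=O(\log p)$.*

Both $\delta_A$ and $\delta_O$ increase with $\gamma$, so $\gamma=A_1r$ is the best choice in (A5). For bounded $s$ and $\nu\ne0$, the limits are then $n^{1-q}$ for the ADE and $n$ for the ODE, up to logarithms. The computationally cheaper estimator thus tolerates polynomially more machines.

## 4 Limits of additive aggregation

Could another penalty, another inverse Hessian or data-driven tuning do better? Call an estimator of $\beta_1^*$ *additive* if it has the form
$$\widehat b_1=T_0(D_1)+\sum_{k=2}^MT(D_1,D_k)$$
for arbitrary measurable real functions $T_0$ and $T$. No moments are required of them. The first coordinates of the ADE, ODE and CFE are additive when all machines apply the same rule.

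**Theorem 4.1.** *Let $\epsilon\sim N(0,1)$, and let $(n,M,p,s)$ satisfy (A5) with $s\ge2$, $M\ge3$ and $p\ge(Ms)^3$. There is an absolute constant $c>0$ such that, for large $n$, every additive estimator satisfies*
$$\sup_{\mathcal P}\mathbb P\Big\{\sqrt N\,|\widehat b_1-\beta_1^*|\ge c\sqrt{M\log p}\,\min(sr,r^{1-q})\Big\}\ge\frac1{15}.$$

This threshold has the order of $\sqrt M\delta_O$ at $\gamma=A_1r$. Under these conditions, therefore, some additive estimator is uniformly $\sqrt N$-consistent if and only if
$$M=O\Big(\max\Big\{\frac n{s^2\log^2p},\ \frac{n^{1-q}}{\log^{2-q}p}\Big\}\Big),$$
and the retuned ODE and CFE reach this boundary.

## 5 Conclusions and discussions

Under (A1)–(A5), the two terms of (1.1) play different roles. For the ADE with $\nu\ne0$, the first is necessary up to a factor $\sqrt{\log p}$, and the second can be dropped at the tuning of ZGY. For the ODE only the smaller term matters. The difference arises because the ADE evaluates each gradient on the data that produced its matrix and initial estimator.

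We have not determined the order of the ADE remainder when $\nu=0$, where it lies between $\sqrt M\delta_O$ and $\sqrt M\delta_A$. Examples 2 and 3 use asymmetric designs, whereas the simulations of ZGY use Gaussian ones. Theorem 4.1 does not concern nonlinear aggregation or further rounds. All our results are asymptotic, and we report no numerical study.

## References

Battey, H., Fan, J., Liu, H., Lu, J. and Zhu, Z. (2018). Distributed testing and estimation under sparse high dimensional models. *Ann. Statist.* 46.

Cai, L., Guo, X., Lian, H. and Zhu, L. (2025). Statistical inference for high-dimensional convoluted rank regression. arXiv:2405.14652.

Cai, T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *Ann. Statist.* 45.

Cai, T., Liu, W. and Luo, X. (2011). A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. *JASA* 106.

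Chernozhukov, V. et al. (2018). Double/debiased machine learning for treatment and structural parameters. *Econom. J.* 21.

Derumigny, A. and Schmidt-Hieber, J. (2023). On lower bounds for the bias-variance trade-off. *Ann. Statist.* 51.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *JASA* 58.

Huang, C. and Huo, X. (2019). A distributed one-step estimator. *Math. Program.* 174.

Javanmard, A. and Montanari, A. (2018). Debiasing the lasso: optimal sample size for Gaussian designs. *Ann. Statist.* 46.

Jordan, M., Lee, J. and Yang, Y. (2019). Communication-efficient distributed statistical inference. *JASA* 114.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Lee, J., Liu, Q., Sun, Y. and Taylor, J. (2017). Communication-efficient sparse regression. *JMLR* 18.

Newey, W. and Smith, R. (2004). Higher order properties of GMM and generalized empirical likelihood estimators. *Econometrica* 72.

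Ren, Z., Sun, T., Zhang, C.-H. and Zhou, H. (2015). Asymptotic normality and optimalities in estimation of large Gaussian graphical models. *Ann. Statist.* 43.

Rosenblatt, J. and Nadler, B. (2016). On the optimality of averaging in distributed statistical learning. *Inf. Inference* 5.

van de Geer, S. (2018). On tight bounds for the Lasso. *JMLR* 19.

van de Geer, S., Bühlmann, P., Ritov, Y. and Dezeure, R. (2014). On asymptotically optimal confidence regions and tests for high-dimensional models. *Ann. Statist.* 42.

Volgushev, S., Chao, S.-K. and Cheng, G. (2019). Distributed inference for quantile regression processes. *Ann. Statist.* 47.

Zhang, C.-H. and Zhang, S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. *JRSS B* 76.

Zhang, W., Zhu, L. and Yang, S. (2026). Distributed convoluted rank regression for non-shareable data under non-additive losses. arXiv:2602.04594.

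Zhang, X., Guo, X. and Yang, B. Distributed inference for high-dimensional convoluted rank regression.

Zhou, L., Wang, B. and Zou, H. (2024). Sparse convoluted rank regression in high dimensions. *JASA* 119.

# Supplementary material

## A Technical proofs

A *block* is the sample of one machine or half of it. For a block with loss $\mathcal L$, write
$$\zeta=\nabla\mathcal L(\beta^*),\qquad E=\nabla^2\mathcal L(\beta^*)-J,\qquad \varrho(\Delta)=\nabla\mathcal L(\beta^*+\Delta)-\zeta-J\Delta .$$
Statements about one block hold for large $n$ with probability $1-O(p^{-2})$, uniformly over $\mathcal P$. Since $M\le p$, they hold on all blocks with probability $1-O(p^{-1})$. In the proofs, $C$ does not depend on $A_0,A_1$, whereas $C'$ may depend on $A_0$. Each $o(\cdot)$ is bounded by a deterministic sequence. Assumption (A5) implies
$$
d/\log^2p\to\infty,\qquad d\gamma\sqrt{\log p}\to0,\qquad s^{3/2}r\log^2p\to0.\tag{S.1}
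$$

A second-order U-statistic is an average of means over disjoint pairs (Hoeffding, 1963), so Bernstein's bound applies to it. Let $\bar U$ average $m$ independent centered block U-statistics whose kernels have $\psi_1$ norm at most $a$. Then
$$
\mathbb P\{|\bar U|>Ca\sqrt{x/(mn)}\}\le2e^{-x},\qquad 0<x\le n.\tag{S.2}
$$
Take deterministic unit vectors $v,v'$ and a deterministic set $G$ with $|G|=o(n)$. By (S.2) and a $1/4$-net of the unit sphere of $\mathbb R^G$, with probability $1-O(p^{-5})$,
$$
|v^\top\zeta|+|v^\top Ev'|\le Cr,\qquad
\|\zeta_G\|_2+\|(Ev)_G\|_2+\|E_{GG}\|_2\le C\sqrt{\frac{|G|+\log p}n}.\tag{S.3}
$$
We use (S.3) for $O(p^2)$ choices. In particular, $\|\zeta\|_\infty+\|E\|_{\max}\le Cr$.

Put
$$\mathcal K=\{\Delta:\|\Delta\|_1\le7C_0s\lambda/c_h,\ \|\Delta\|_2\le7C_0\sqrt s\,\lambda/c_h\}.$$

**Lemma S.1.** *With $\eta=C'sr^2\log p$, all $\Delta\in\mathcal K$ satisfy*
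$$\|\nabla^2\mathcal L(\beta^*+\Delta)-J-E\|_{\max}\le\eta=o(n^{-1/2}),$$
$$\|\varrho(\Delta)-E\Delta\|_\infty\le\eta\|\Delta\|_1=o(s/n).$$
*Thus $\|\varrho(\Delta)\|_\infty\le C'sr^2=o(n^{-1/2})$. For deterministic $\Delta$, also $\|\mathbb E\varrho(\Delta)\|_\infty\le C\|\Delta\|_2^3$.*

*Proof.* Let $(U,e)$ be the difference of two independent copies of $(X,\epsilon)$. The function $\phi(x)=\mathbb EH'(e-x)=2(K_h*g)(x)$ is even and has the bounded second derivative $2K_h'*g'$. Hence $|\phi(x)-\phi(0)|\le Cx^2$. The last claim follows from
$$\mathbb E\varrho(\Delta)=\mathbb E\Big[U\int_0^{U^\top\Delta}\{\phi(x)-\phi(0)\}\,dx\Big].$$

Entry $(j,l)$ of the Hessian increment is a U-statistic with kernel $\{H'(e-U^\top\Delta)-H'(e)\}U_jU_l$. Its mean is at most $C\|\Delta\|_2^2$ in absolute value.

For its centered supremum over $\mathcal K$, we use the representation by $n'\asymp n$ disjoint pairs, symmetrization with signs $\varsigma_i$, and contraction. The contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12) says that applying 1-Lipschitz maps vanishing at zero to the summands multiplies the $L^m$ norm of a Rademacher supremum by at most 2. With $m=\lceil5\log p\rceil$, the $L^m$ norm of the centered supremum is therefore at most
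$$C'sr\,\Big\|\max_i|U_{ij}U_{il}|\Big\|_{L^{2m}}\ \Big\|\,\big\|\tfrac1{n'}\textstyle\sum_i\varsigma_iU_i\big\|_\infty\Big\|_{L^{2m}}\le C'sr\cdot\log p\cdot r .$$
Markov's inequality and a union bound over $(j,l)$ give the Hessian bound. Integration along the segment from $0$ to $\Delta$ gives the second bound. The stated orders follow from (S.1). ∎

For large $A_0$ we consequently have
$$
\sup_{\Delta\in\mathcal K}\|\zeta+\varrho(\Delta)\|_\infty\le\lambda/4.\tag{S.4}
$$
The next lemma compares the lasso with its noiseless version, a device also used by van de Geer (2018).

**Lemma S.2.** *The lasso error $\Delta=\widehat\beta-\beta^*$ satisfies $\Delta\in\mathcal K$, $\|J\Delta\|_\infty\le2\lambda$ and*
$$\|\varrho(\Delta)\|_\infty\le C'(s+\log^2p)/n.$$

*Proof.* Let $S$ be the support of $\beta^*$. By convexity, each point $v$ of the segment from $0$ to $\Delta$ has objective value at most that of $0$. If $v\in\mathcal K$, integrating the gradient and using (S.4) gives
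$$\tfrac12v^\top Jv\le\tfrac\lambda4(5\|v_S\|_1-3\|v_{S^c}\|_1).$$
Thus $\|v\|_2\le\frac52C_0\sqrt s\lambda/c_h$ and $\|v\|_1\le\frac83\sqrt s\|v\|_2$, so $v$ is interior to $\mathcal K$. The segment cannot meet the boundary, and $\Delta\in\mathcal K$. The optimality conditions and (S.4) now give $\|J\Delta\|_\infty\le2\lambda$.

Let $\Delta^0$ minimize $\frac12v^\top Jv+\lambda\|\beta^*+v\|_1$. The same argument gives $\Delta^0\in\mathcal K$. The deterministic set $G=\{l:|(J\Delta^0)_l|>\lambda/2\}$ has at most $Cs$ elements, and $\beta^*+\Delta^0$ vanishes outside it.

Put $v=\Delta-\Delta^0$. Subtract the two optimality conditions and take the inner product with $v$. Monotonicity of the subdifferential, with the slack outside $G$, gives
$$v^\top Jv+\tfrac\lambda2\|v_{G^c}\|_1\le-\{\zeta+\varrho(\Delta)\}^\top v\le C\sqrt{\frac{s+\log p}n}\,\|v\|_2+\tfrac\lambda4\|v_{G^c}\|_1 .$$
Hence $\|v\|_2^2+r\|v_{G^c}\|_1\le C(s+\log p)/n$. By (S.3), for every $j$,
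$$|(E\Delta)_j|\le|e_j^\top E\Delta^0|+\|(Ee_j)_G\|_2\|v\|_2+Cr\|v_{G^c}\|_1\le C'\frac{\sqrt s\log p+s}n.$$
Lemma S.1 completes the proof. ∎

Write $\widehat J=J+\widehat E$ for the Hessian at the lasso. By the two lemmas, $\|\widehat E-E\|_{\max}=o(n^{-1/2})$, so $\|\widehat E\|_{\max}\le Cr$.

The dual of (2.1) maximizes $z_j-\gamma\|z\|_1$ subject to $\|\widehat Jz\|_\infty\le1$. When (2.1) is feasible, primal and dual solutions satisfy $\|\widehat w\|_1=\widehat z_j-\gamma\|\widehat z\|_1$ and
$$
\widehat w_l\ne0\Rightarrow(\widehat J\widehat z)_l=\operatorname{sign}\widehat w_l,\qquad
\widehat z_l\ne0\Rightarrow(\widehat J\widehat w-e_j)_l=-\gamma\operatorname{sign}\widehat z_l.\tag{S.5}
$$
The primal bounds in (S.6) below follow Cai et al. (2011). The sharper bound (S.7) uses the dual.

**Lemma S.3.** *For every $j$, with $w=J^{-1}e_j$, we have $\|\widehat w\|_1\le\|w\|_1\le C$ and*
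$$
\begin{gathered}\|J\widehat w-e_j\|_\infty\le2\gamma,\quad\|\widehat w-w\|_\infty\le C\gamma,\quad\|\widehat w-w\|_1\le Cd\gamma,\\ \|\widehat z\|_1\le Cd,\quad\|\widehat z\|_\infty\le C.\end{gathered}\tag{S.6}
$$
*For the score $\zeta$ of the same block,*
$$
|(\widehat w-w)^\top\zeta|\le Cd\gamma/\sqrt n.\tag{S.7}
$$

*Proof.* By (A3), $\|J^{-1}\|_\infty\le C$. For large $A_1$ we have $\|\widehat E\|_{\max}\|w\|_1\le\gamma/2$. Thus $w$ is feasible, $\|\widehat w\|_1\le\|w\|_1$, and the first two bounds in (S.6) follow. The set $F=\{l:|w_l|>\gamma\}$ satisfies $|F|\le Cd$ and $\|w_{F^c}\|_1\le Cd\gamma$. Therefore
$$\|\widehat w-w\|_1\le2\|(\widehat w-w)_F\|_1+2\|w_{F^c}\|_1\le Cd\gamma .$$
Next,
$$\|w\|_1\ge w^\top\widehat J\widehat z\ge\widehat z_j-\tfrac\gamma2\|\widehat z\|_1=\|\widehat w\|_1+\tfrac\gamma2\|\widehat z\|_1,$$
which gives $\|\widehat z\|_1\le Cd$. Then $\|\widehat z\|_\infty\le\|J^{-1}\|_\infty(1+Crd)\le C$.

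To prove (S.7), we show that $\widehat w$ is nearly supported on a deterministic set of size $O(d)$. Fix primal and dual solutions $(w^0,z^0)$ of the program with $J$ in place of $\widehat J$. They also obey the bounds just proved. Put
$$G=\{l:|(Jz^0)_l|>1/2\}\cup\{l:|(Jw^0-e_j)_l|>\gamma/2\}.$$
Since $\|z^0\|_2^2\le Cd$ and $\|w^0-w\|_2^2\le Cd\gamma^2$, we have $|G|\le Cd$. By (S.5), $w^0$ vanishes outside $G$.

Outside $G$, the entries of $\widehat Jw^0-e_j$ are at most $\gamma$ in absolute value. Hence, by (S.3),
$$\|w^0\|_1\ge(w^0)^\top\widehat J\widehat z\ge\widehat z_j-\gamma\|\widehat z\|_1-\|(\widehat Ew^0)_G\|_1\|\widehat z\|_\infty\ge\|\widehat w\|_1-Cd/\sqrt n.$$
In the other direction, feasibility of $\widehat w$ gives
$$\|\widehat w\|_1-\tfrac12\|\widehat w_{G^c}\|_1\ge\widehat w^\top Jz^0\ge\|w^0\|_1-|\widehat w^\top\widehat Ez^0|.$$
Splitting $\widehat w=w+(\widehat w-w)$ and using (S.1) and (S.3),
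$$|\widehat w^\top\widehat Ez^0|\le Cr\sqrt d+Cd^2\gamma r+o(d/\sqrt n)=o(d/\sqrt n).$$
These three displays yield $\|\widehat w_{G^c}\|_1\le Cd/\sqrt n$.

Finally, $\|\widehat w-w\|_2\le C\sqrt d\gamma$ and $\|w_{G^c}\|_2\le\|w-w^0\|_2\le C\sqrt d\gamma$. Thus
$$|(\widehat w-w)^\top\zeta|\le\|\widehat w-w\|_2\|\zeta_G\|_2+\|\widehat w_{G^c}\|_1\|\zeta\|_\infty+|w_{G^c}^\top\zeta_{G^c}|\le C\Big(\frac{d\gamma}{\sqrt n}+\frac{dr}{\sqrt n}+\sqrt d\gamma r\Big),$$
which proves (S.7). ∎

Each of the three remainders is $\sqrt N$ times an average, over pairs of blocks $(B,B')$, of
$$
\underbrace{(I_p-\widehat W_BJ)\Delta_B}_{\mathbf I}\;-\;\underbrace{(\widehat W_B-J^{-1})\zeta_{B'}}_{\mathbf{II}}\;-\;\underbrace{\widehat W_B\,\varrho_{B'}(\Delta_B)}_{\mathbf{III}}.\tag{S.8}
$$
For the ADE, $B'=B$. For the ODE, $(B,B')=(D_1,D_k)$. For the CFE, they are the two halves of a machine. Since also $\mathbf I=(J^{-1}-\widehat W_B)J\Delta_B$,
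$$
\|\mathbf I\|_\infty\le\min\{2\gamma\|\Delta_B\|_1,\ Cd\gamma\|J\Delta_B\|_\infty\}\le C'\delta_O/\sqrt n.\tag{S.9}
$$

*Proof of Theorem 2.1.* Bound $\mathbf I$ by (S.9), $\mathbf{II}$ by (S.7) and $\mathbf{III}$ by Lemma S.2. The term $\log^2(p)/n$ is $o(d\gamma/\sqrt n)$ by (S.1), and $d\gamma=\gamma^{1-q}$. ∎

The next lemma measures the dependence between the score and the Hessian.

**Lemma S.4.** *Suppose that $v_0^\top X=Z$ and $v_l^\top X=\sigma(Z)\xi_l'$ for $1\le l\le t$, where $Z,\xi'_1,\dots,\xi'_t$ are independent standard normal and $t/\log p\to\infty$. On a block of size $n$, put*
$$a_l=-\sqrt n\,v_l^\top\zeta,\qquad b_l=\sqrt n\,v_0^\top Ev_l.$$
*If $\nu\ne0$, there are nonzero constants $\nu_1,\nu_2$, determined by $K$, $h$ and the error law, such that*
$$\frac1t\sum_la_lb_l=\nu_1+o(1),\qquad\frac1t\sum_la_l\operatorname{sign}b_l=\nu_2+o(1),\qquad\frac1t\sum_la_l^2\le C.$$
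*Moreover, $t^{-1}\#\{l:|b_l|\le x\}\le Cx+o(1)$ uniformly in $x>0$.*

*Proof.* Both $H(\epsilon_i-\epsilon_j)$ and $H'(\epsilon_i-\epsilon_j)(Z_i-Z_j)$ are antisymmetric in $(i,j)$, and $v_0^\top Jv_l=0$. Therefore
$$(a_l,b_l)=\frac2{\sqrt n}\sum_i(f_i,f_i^*)\,\sigma(Z_i)\xi'_{il},$$
where $f_i$ and $f_i^*$ are the averages of these two quantities over $j\ne i$. Sub-Gaussian concentration, conditionally on observation $i$, gives $f_i=\psi(\epsilon_i)+o(1)$ and $f_i^*=\psi'(\epsilon_i)Z_i+o(1)$ uniformly in $i$.

Given all $(\epsilon_i,Z_i)$, the pairs $(a_l,b_l)$ are i.i.d. centered normal. By Bernstein's inequality, their variances are $4\mathbb E\psi(\epsilon)^2+o(1)$ and $V+o(1)$, where $V=4\mathbb E\psi'(\epsilon)^2\ge c_h^2$. Their covariance is $\nu_1+o(1)$, where
$$\nu_1=4\nu\,\mathbb E\{Z\sigma^2(Z)\}=2\nu\sqrt{2/\pi}.$$
The conditional mean of $a_l\operatorname{sign}b_l$ is thus $\nu_2+o(1)$, with $\nu_2=\nu_1\sqrt{2/(\pi V)}$. Apply the Bernstein and Dvoretzky–Kiefer–Wolfowitz inequalities conditionally over $l$. ∎

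*Proof of Theorem 2.2.* We first check membership in $\mathcal P$. Example 3 has $\Sigma=I_p$. In Example 2 the triples $(X_{l0},X_{l+},X_{l-})$ are mutually uncorrelated, with covariance matrix
$$\Gamma=\begin{pmatrix}1&2&2\\2&5&4\\2&4&5\end{pmatrix},\qquad\Gamma^{-1}=\begin{pmatrix}9&-2&-2\\-2&1&0\\-2&0&1\end{pmatrix}.$$
Also $\operatorname{Var}X_1=1$, and the covariance of $X_1$ with each triple is $(-\rho,0,0)$.

In Examples 1 and 2, let $v^\top X$, with $v_1=1$, be the residual of $X_1$ regressed on the other covariates, whose covariance we call $\Sigma_{-1}$. Then
$$
\Sigma^{-1}=(0\oplus\Sigma_{-1}^{-1})+vv^\top/\operatorname{Var}(v^\top X).\tag{S.10}
$$
Here $\operatorname{Var}(v^\top X)=1-O(t\gamma^2)$, $\|v-e_1\|_2=O(\sqrt t\gamma)=o(1)$ and $\sum_l|v_l|^q\le17$. This gives (A3) and the eigenvalue bounds. Sub-Gaussianity holds because $\sigma^2\le3/2$.

In each example we bound the first coordinate of (S.8) away from zero, with a sign common to all pairs of blocks. From now on $\widehat w$ and $w$ refer to row 1.

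**Example 1.** Put $\theta=\lambda/(2c_h)$. We have $-\beta^*\in\mathcal K$ and $\|J\beta^*\|_\infty=\lambda/2$. By (S.4), $\|\nabla\mathcal L(0)\|_\infty<\lambda$, so $\widehat\beta=0$.

For large $A_1$, $\max_{l\ne1}|\widehat J_{l1}|\le\gamma\widehat J_{11}$. The vector
$$
\widehat w=(1-\gamma)e_1/\widehat J_{11}=\{c_h^{-1}+O(\gamma)\}e_1\tag{S.11}
$$
is therefore feasible. It is the unique solution, since the first constraint forces $1-\gamma\le\widehat J_{11}(|x_1|+\gamma\sum_{l\ne1}|x_l|)$ for every feasible $x$.

It follows that $\mathbf I_1=\{1+o(1)\}t\gamma\theta/2$. As $\|e_1/c_h-w\|_2\le C\sqrt t\gamma$, (S.3) and Lemma S.1 give
$$|\mathbf{II}_1|\le C\sqrt t\gamma r\le\frac C{A_0}t\gamma\theta,\qquad|\mathbf{III}_1|\le C(r\sqrt t+\eta t)\theta\le\Big\{\frac C{A_1}+o(1)\Big\}t\gamma\theta .$$
For large $A_0,A_1$, the first coordinate of (S.8) is at least $t\gamma\theta/4\ge c\delta_O/\sqrt n$. This holds for every pair $(B,B')$.

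**Example 2.** Since $\|\zeta\|_\infty<\lambda$, we have $\widehat\beta=0=\beta^*$. Hence $\mathbf I=\mathbf{III}=0$ and $\widehat J=J+E$. Put
$$x=c_h\widehat w,\qquad z=c_h\widehat z,\qquad f=(\widehat J\widehat w-e_1)/\gamma,\qquad u=\widehat J\widehat z.$$
Thus $\|f\|_\infty,\|u\|_\infty\le1$. Let $\kappa$ denote any quantity bounded in absolute value by $C/A_1+o(1)$. By (S.6), $x_1=1+O(\gamma)$, and entrywise
$$f=(\Sigma x-e_1)/\gamma+\kappa,\qquad u=\Sigma z+o(1).$$

*Step 1: the other covariates.* Let $j\ne1$ lie outside the triples. If $z_j\ne0$, then (S.5) gives $f_j=-\operatorname{sign}z_j$, so $x_j$ has the sign opposite to $z_j$. Then $u_j=-\operatorname{sign}z_j$, which contradicts $u_j=z_j+o(1)$. Hence $z_j=0$, and (S.5) gives $x_j=0$.

*Step 2: one triple.* Fix $l$. Let $y=(y_0,y_+,y_-)$ be the restriction of $x/\gamma$ to triple $l$, and index the restrictions of $z,f,u$ in the same way. In this step all vectors are these restrictions. By (S.6), $y$ and $z$ are bounded, and
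$$f=\Gamma y-(1.2,0,0)^\top+\kappa,\qquad u=\Gamma z+o(1).$$
By (S.5), $\|y\|_1=y^\top u$ and $z^\top f=-\|z\|_1$. Consequently
$$\|y\|_1=1.2z_0-\|z\|_1+\kappa\le0.2z_0-|z_+|-|z_-|+\kappa.$$
Averaging the inequalities $u_\pm\le1$ gives $2z_0+4.5(z_++z_-)\le1+o(1)$. Therefore $\|y\|_1\le0.1+\kappa$.

For large $A_1$ this implies $|f_\pm|\le0.5+\kappa<1$, so $z_\pm=0$ and $u=z_0(1,2,2)^\top+o(1)$. Then $|u_0|\le1/2+o(1)$, so $y_0=0$. The constraint $f_0\ge-1$ now reads $y_++y_-\ge0.1+\kappa$. One of $y_\pm$ is thus positive, and the corresponding entry of $u$ equals 1. Both $u_\pm$ are then positive, and we conclude that
$$
z_0=\tfrac12+o(1),\qquad y_\pm\ge0,\qquad y_\pm=(1\pm\tau_l)/20+\kappa,\tag{S.12}
$$
where $\tau_l=(y_+-y_-)/(y_++y_-)\in[-1,1]$. If $u_+\ne u_-$, the smaller is below 1, and (S.5) gives $\tau_l=\operatorname{sign}(u_+-u_-)$.

*Step 3: breaking the ties.* Apply Lemma S.4 with $v_0=t^{-1/2}\sum_le_{l0}$ and the orthonormal vectors $v_l=(e_{l+}-e_{l-})/\sqrt2$. Let $G$ consist of coordinate 1 and the triples.

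By Steps 1 and 2, the full vector $z$ is supported on coordinate 1 and the coordinates $l0$. Moreover $z=\frac12\sqrt t\,v_0+z'$ with $\|z'\|_2=o(\sqrt t)$. In particular $v_l^\top\Sigma z=0$, so
$$u_{l+}-u_{l-}=\frac{\sqrt2}{c_h}v_l^\top Ez=\frac1{c_h}\sqrt{\frac t{2n}}\,(b_l+b_l'),\qquad b_l'=2\sqrt{n/t}\;v_l^\top Ez'.$$
By (S.3),
$$\sum_lb_l'^2\le4(n/t)\|E_{GG}\|_2^2\|z'\|_2^2=o(t).$$
The last assertion of Lemma S.4 shows that $|b_l|>|b_l'|$, and hence $\tau_l=\operatorname{sign}b_l$, for all but $o(t)$ indices. The Cauchy–Schwarz inequality gives $t^{-1}\sum_l\tau_la_l=\nu_2+o(1)$.

*Step 4: the remainder.* The deterministic vector $\bar x=e_1+\frac\gamma{20}\sum_l(e_{l+}+e_{l-})$ satisfies $\|\bar x-c_hw\|_2\le C\sqrt t\gamma$. By (S.1) and (S.3),
$$|(\bar x-c_hw)^\top\zeta|+|(x_1-1)\zeta_1|=o(t\gamma/\sqrt n),\qquad \|\zeta_G\|_1\le Ct/\sqrt n .$$
Combining this with (S.12),
$$-c_h\mathbf{II}_1=\frac{\sqrt2\,\gamma}{20\sqrt n}\sum_l\tau_la_l+\kappa\frac{t\gamma}{\sqrt n}=\Big(\frac{\sqrt2\,\nu_2}{20}+\kappa\Big)\frac{t\gamma}{\sqrt n}.$$
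For large $A_1$, this has the sign of $\nu_2$ and size at least $c\gamma^{1-q}/\sqrt n$ on every machine.

**Example 3.** The condition $s/\sqrt n\ge d\gamma$ and (S.1) give $s/\log^2p\to\infty$ and $\gamma r=o(s/n)$. Since $J=c_hI_p$, (S.11) holds again, and $|\mathbf I_1|+|\mathbf{II}_1|\le C'\gamma r$.

Let $S=\{2,\dots,s+1\}$. The lasso optimality conditions and (S.4) give
$$\Delta_{S^c}=0,\qquad \Delta_l=-\{\lambda+\zeta_l+\varrho_l(\Delta)\}/c_h\quad(l\in S).$$
By (S.3), $\lambda|\sum_{l\in S}E_{1l}|\le C'\sqrt sr^2$. By Lemma S.1, $\sum_{l\in S}|E_{1l}\varrho_l(\Delta)|\le C's^2r^3$. Both bounds are $o(s/n)$. Lemmas S.1 and S.4, with $v_0=e_1$, therefore yield
$$\varrho_1(\Delta)=-\frac1{c_h}\sum_{l\in S}E_{1l}\zeta_l+o(s/n)=\Big\{\frac{\nu_1}{c_h}+o(1)\Big\}\frac sn .$$
Hence $\mathbf{III}_1=\{\nu_1/c_h^2+o(1)\}s/n$ on every machine. ∎

*Proof of Theorem 3.1.* The lower bound was proved in Example 1 for every pair of blocks. For the upper bound, (S.9) handles $\mathbf I$. Put $r_N=r/\sqrt M$.

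For the ODE, (S.2) bounds the averaged score by $Cr_N$. The average of $\mathbf{II}$ is thus at most $Cd\gamma r_N$. In the average of $\mathbf{III}$, machine 1 contributes at most $C'sr^2/M\le C'sr\,r_N$.

Given $D_1$, the vectors $\varrho_{D_k}(\Delta_{D_1})$, $k\ge2$, are independent U-statistics. Their coordinate kernels have $\psi_1$ norm at most $C\|\Delta_{D_1}\|_2\le C'\sqrt sr$. By Lemma S.1, their means are at most $C's^{3/2}r^3=o(r^2)=o(\delta_O/\sqrt n)$. By (S.2), their centered contribution is at most $C'\sqrt sr\,r_N$.

For the CFE, condition on all first halves. The $M$ terms $\mathbf{II}$ in which $B$ is a first half are then independent centered U-statistics, with kernel norms at most $Cd\gamma$. The corresponding terms $\mathbf{III}$ are independent and satisfy the mean and kernel bounds above. Apply (S.2), and repeat with the halves exchanged.

Multiplying by $\sqrt N$ and using $\sqrt Nr_N=\sqrt{\log p}$ completes the proof. ∎

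*Proof of Corollary 3.1.* By Hoeffding's decomposition, coordinate $j$ of $\sqrt N(\widetilde\beta-\beta^*)-R$ equals
$$\frac2{\sqrt N}\sum_{i=1}^N\psi(\epsilon_i)e_j^\top J^{-1}X_i$$
plus a centered term of variance $O(1/n)$. The sum has variance $\sigma_{jj}=4\mathbb E\psi(\epsilon)^2(\Sigma^{-1})_{jj}/c_h^2$. This is bounded away from zero: if the monotone function $\psi$ vanished at $\epsilon$ almost surely, then $c_h=2\mathbb E\psi'(\epsilon)$ would be zero. Third moments are bounded, so the sum is uniformly asymptotically normal.

On every block, $\max_i|X_i^\top\Delta|\le C'sr\sqrt{\log p}\to0$, and $H,H'$ are bounded and Lipschitz. By concentration, $\widehat a=\mathbb E\psi(\epsilon)^2+o(1)$ and $\widehat b=c_h/2+o(1)$. With (S.6) this gives $\widehat\sigma_{jj}=\sigma_{jj}+o(1)$.

Parts 1 and 2 now follow from Theorems 2.1, 2.2 and 3.1. So does part 3, because the leading term has sup norm $O_p(\sqrt{\log p})$ by (S.2). ∎

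*Proof of Theorem 4.1.* We use a Gaussian mixture of the kind in Ren et al. (2015) and Cai and Guo (2017). Chi-square bounds are a known route to lower bounds on bias (Derumigny and Schmidt-Hieber, 2023). Characteristic functions will take the place of moments.

*Step 1: two mixtures.* Put $t=\min(s-1,\lfloor r^{-q}\rfloor)$ and $\theta=r/10$. For each $t$-subset $S$ of $\{2,\dots,p\}$, let $P_S^\pm$ be the centered Gaussian law of $(Y',X)$ with unit variances whose only correlations are
$$\operatorname{Cov}(Y',X_l)=\theta,\qquad\operatorname{Cov}(X_1,X_l)=\mp\theta,\qquad l\in S.$$
By (S.10), the regression of $Y'$ on $X$ has $t+1$ nonzero coefficients, the first being $\pm t\theta^2/(1-t\theta^2)$. Its residual variance is $1-t\theta^2/(1-t\theta^2)$. Divide $Y'$ by the square root of this common variance to obtain $Y$. The resulting models lie in $\mathcal P$, have standard normal errors, and have $\beta_1^*=\pm b$ with a common $b\ge t\theta^2$.

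Let $P_0$ be the standard normal law of $(Y',X)$. For either sign, let $\Lambda_S$ be the likelihood ratio of $n$ observations against $P_0^n$. For covariance matrices $I+A$ and $I+A'$, the Gaussian cross moment of the likelihood ratios is $\det(I-AA')^{-n/2}$. Here this gives
$$k(S,S'):=\mathbb E_0\Lambda_S\Lambda_{S'}=(1-2\theta^2|S\cap S'|)^{-n}\in[1,\,p^{0.04|S\cap S'|}].$$
Take $S,S'$ independent and uniform. The hypergeometric moment generating function is at most the binomial one (Hoeffding, 1963, Theorem 4). Since $p\ge(Ms)^3$,
$$\mathbb Ek^2-1\le\exp\{t^2p^{0.08}/(p-1)\}-1=o(M^{-2}).$$

*Step 2: fixing the first sample.* Let $\bar\Lambda$ be the average of $\Lambda_S(D_1)$ over $S$, and let $\pi$ be the posterior of $S$ given $D_1$. Then $\mathbb E_0(\bar\Lambda-1)^2\to0$, and
$$\mathbb E_0\Big[\bar\Lambda^2\sum_{S,S'}\pi(S)\pi(S')\{k(S,S')-1\}\Big]=\mathbb E\{k(k-1)\}=o(M^{-2}).$$
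The double sum is therefore $o(M^{-2})$ with $P_0$-probability tending to one.

Suppose that $\mathbb P(|\widehat b_1-\beta_1^*|\ge b/6)<1/15$ under every $P_S^\pm$. For a given sign, call $S$ *good* for $D_1$ if the conditional probability of this event given $D_1$ is at most $1/3$. By two applications of Markov's inequality, the good sets have posterior mass at least $1/2$ with mixture probability at least $3/5$. Under $P_0$ this probability is at least $3/5-o(1)$.

We can thus fix one value of $D_1$ at which the mass bound and the double-sum bound hold for both signs. Let $Q^\pm$ be the mixture of $(P_S^\pm)^n$ under the posterior conditioned on the good sets. As $k\ge1$, $\chi^2(Q^\pm\|P_0^n)$ is at most four times the double sum. Hence
$$
\|Q^+-Q^-\|_{\rm TV}=o(1/M).\tag{S.13}
$$

*Step 3: additivity.* Put $m=M-1\ge2$ and $V_k=T(D_1,D_k)+T_0(D_1)/m$. Then $\widehat b_1$ is a sum of $m$ i.i.d. variables. Let $\varphi$ be the characteristic function of $V_2$ under $P_S^+$, for a good $S$. For $0\le\omega\le\pi/b$,
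$$\operatorname{Re}\{e^{-i\omega b}\varphi(\omega)^m\}\ge\tfrac23\cos\tfrac\pi6-\tfrac13>\tfrac15 .$$
Thus $|\varphi|>1/5$ on this interval, and the continuous argument $\vartheta$ of $\varphi$ with $\vartheta(0)=0$ satisfies $|m\vartheta(\omega)-\omega b|<\pi/2$.

At $\omega=\pi/b$ we get $\pi/(2m)<\vartheta<3\pi/(2m)$, so
$$\mathbb E\sin(\pi V_2/b)\ge\tfrac15\sin\frac{\pi}{2m}\ge\frac1{5m}.$$
In the same way, this expectation is at most $-1/(5m)$ under $P_S^-$ for a good $S$. Averaging over the good sets contradicts (S.13).

Some $P_S^\pm$ therefore gives an error of at least $b/6$ with probability at least $1/15$. Since $b/6\ge\min(s,r^{-q})r^2/1200$ and $\sqrt N\,r=\sqrt{M\log p}$, the theorem follows. ∎
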